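\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A Short Proof of Consistency for the Laguerre Sieve Estimator of Incubation and Generation Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kreiss and Van Keilegom estimate the incubation period and the generation time of a disease by maximum likelihood over a sieve built from Laguerre polynomials. Their main theorem gives a rate of convergence in Hellinger distance, and its proof rests on bracketing entropy and a theorem of Wong and Shen. We give a short, self-contained proof which uses no empirical process theory. The likelihood is a polynomial in the parameters, so its supremum is controlled by its values at finitely many interpolation points. The proof yields an explicit finite sample bound. It also covers the largest sieve dimension allowed by the theorem, where the original entropy calculation loses a logarithmic factor.
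\end{abstract}

\textbf{Keywords:} Laguerre Polynomials, Sieve Estimation, Hellinger Distance, Fekete Points, Epidemics

\section{Introduction}
\label{sec:introduction}
To convert the growth rate of an epidemic into a reproduction number, one needs the distribution of the generation time, the delay between the infections of an infector and an infectee (cf.\ \citet{WL07}). Infection times are rarely known. What can be recorded for a transmission pair is the onset of symptoms in both people and a window in which the first was exposed. From such data \citet{KVK} estimate the densities of the generation time and the incubation period jointly, by maximizing the likelihood over squared Laguerre series of growing degree.

Their main result, Theorem 4.1 of that paper, bounds the Hellinger distance between the fitted and the true law of the observations. To prove it they cover the parameter spheres by grids in polar coordinates, turn the grids into brackets and estimate an entropy integral. They then apply Theorem 4 of \citet{WS95}, which in turn rests on a chaining argument.

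The contribution of the present paper is a proof which needs none of these steps. It starts from the observation that the density of one transmission pair is a polynomial of degree six in the Laguerre coefficients. On any set, the expected supremum of a random polynomial exceeds its largest pointwise expectation by at most the dimension of the space of polynomials, and the same holds for its square root. Applied to the likelihood ratio, this fact replaces the whole entropy argument as long as the sieve dimension stays below its largest admissible order. To reach that order, we expand the likelihood ratio and apply the same fact to the terms of the expansion. We thereby obtain the theorem in its entire stated range, including a boundary case which the original calculation does not reach (Remark \ref{rem:boundary}).

Several ingredients are borrowed. Comparing the likelihood far from the truth with the likelihood of one good approximation is the scheme of \citet{WS95}, and the H\"older estimate for the approximation is that of \citet{KVK}. The interpolation points are the classical Fekete points, which come from the same determinant argument as Auerbach bases (cf.\ Lemma 4.5 in \citet{AP21}). Dimension counts of a similar kind control likelihoods in quantum tomography, with factors polynomial in the sample size (\citet{CR12,BK12}). Localization by convex combinations is a standard device (cf.\ \citet{vdG02}), and low-degree parts of likelihood ratios are familiar from hypothesis testing (cf.\ \citet{KWB19}). Recent work removes logarithmic factors from Hellinger rates by means of local entropy: see \citet{WL26} for Gaussian mixtures and \citet{CLMQZ26} for mixtures of finitely many known densities. The general sieve theorem of \citet{K26} also requires a local bracketing integral. We are not aware of another proof of the theorem considered here, or of an earlier version of our uniform bound, Lemma \ref{lem:uniform}.

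Sections \ref{sec:model} and \ref{sec:methodology} recall the model and the estimator. In Section \ref{sec:theory} we state, discuss and prove the theorem, and Section \ref{sec:conclusion} concludes. The proofs of two elementary lemmas are given in the Appendix.

\section{Model}
\label{sec:model}
The first person of a pair is infected at a time $T_1$ in an exposure window $[0,W]$, at a location $C$. The second person is infected at time $T_1+G$. With incubation periods $I_1$ and $I_2$, their symptoms begin at
$$S_1=T_1+I_1\qquad\text{and}\qquad S_2=T_1+G+I_2.$$
We work under the assumption of \citet{KVK}.

\medskip\noindent
\textbf{Assumption (M):} Model\\
\emph{The window length $W$ has density $\phi_W$. The location $C\in\{1,\dots,K_C\}$ has mass function $p_C$ and is independent of $W$. Given $(W,C)=(w,c)$, the time $T_1$ has density
$$\phi_{T_1}(t|w,c)=\Ind(t\in[0,w])\,\kappa(w,c)\,h(w-t|c),$$
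where $h\geq0$ is a given integrable function and $\kappa$ is the normalizing constant. The variables $I_1,I_2,G$ are non-negative with densities $\phi_I,\phi_I,\phi_G$, and $I_1$, $I_2$, $G$ and $(T_1,W,C)$ are independent.}
\medskip

Let $Y_1,\dots,Y_n$ be iid copies of $Y=(S_1,S_2,W,C)$, and let $\mu$ be the product of Lebesgue measure on $(0,\infty)^3$ and counting measure on $\{1,\dots,K_C\}$. Densities of times are extended by zero to the negative half-line.

Suppose that the incubation periods have density $g_I$ and the generation time has density $g_G$. Given $(W,C,T_1,G)$, the onset times are independent shifts of $I_1$ and $I_2$. Hence $Y$ has the $\mu$-density
\begin{equation}
\label{eq:density}
\begin{split}
&p_{g_I,g_G}(x_1,x_2,w,c)\\
&\quad=\phi_W(w)p_C(c)\int_0^w\!\!\int_0^{x_2}\phi_{T_1}(t|w,c)\,g_I(x_1-t)\,g_G(y)\,g_I(x_2-t-y)\,dy\,dt.
\end{split}
\end{equation}
In the notation of \citet{KVK} this is $f_{g_I,g_G}p_C$. The true density is $p_0:=p_{\phi_I,\phi_G}$. For two densities with respect to the same measure, the Hellinger distance is given by
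$$\rho_H(p,q)^2:=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}.$$

\section{Methodology}
\label{sec:methodology}
Let $L_\nu$ be the Laguerre polynomial of degree $\nu$ and put $\ell_\nu(x):=\Ind(x\geq0)e^{-x/2}L_\nu(x)$. These functions are bounded and form an orthonormal basis of $L^2([0,\infty))$ (cf.\ Section 5.1 and Theorem 5.7.1 in \citet{S75}). The sieve consists of the densities
$$\mathcal{G}_m:=\left\{\phi_\theta:\ \theta\in\IR^{m+1},\ \|\theta\|_2=1\right\},\qquad \phi_\theta:=\Big(\sum_{\nu=0}^m\theta^{(\nu)}\ell_\nu\Big)^2.$$
Every density $\phi$ on $[0,\infty)$ can be approximated from these sets. Indeed, the normalized projections $b_m$ of $\sqrt\phi$ onto the span of $\ell_0,\dots,\ell_m$ are defined for large $m$ and converge to $\sqrt\phi$ in $L^2$. Hence $b_m^2\in\mathcal{G}_m$ and
\begin{equation}
\label{eq:approx}
\rho_H(b_m^2,\phi)=\big\||b_m|-\sqrt\phi\big\|_{L^2}\leq\big\|b_m-\sqrt\phi\big\|_{L^2}\to0.
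\end{equation}
The next lemma contains all that we shall use about the model.

\begin{lemma}
\label{lem:model}
\begin{enumerate}
\item[(i)] At every point of the sample space, $p_{\phi_{\theta_1},\phi_{\theta_2}}$ is a polynomial of degree at most six in $(\theta_1,\theta_2)\in\IR^{m_1+1}\times\IR^{m_2+1}$.
\item[(ii)] For all densities $g_I,g_G$ on $[0,\infty)$,
$$\rho_H(p_0,p_{g_I,g_G})^2\leq2\rho_H(\phi_I,g_I)^2+\rho_H(\phi_G,g_G)^2.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each of the last three factors in \eqref{eq:density} is quadratic in the parameters, with bounded coefficients. Their product is integrated against the finite measure $\phi_{T_1}(t|w,c)\,dy\,dt$.

(ii) Put $a_I=\int\sqrt{\phi_Ig_I}$ and $a_G=\int\sqrt{\phi_Gg_G}$, both in $[0,1]$. By the Cauchy--Schwarz inequality, $\sqrt{p_0\,p_{g_I,g_G}}$ is at least the right hand side of \eqref{eq:density} with $\sqrt{\phi_Ig_I}$ and $\sqrt{\phi_Gg_G}$ in place of $g_I$ and $g_G$. Integrating gives $\int\sqrt{p_0\,p_{g_I,g_G}}\,d\mu\geq a_I^2a_G$. Finally, $1-a_I^2a_G\leq2(1-a_I)+(1-a_G)$.
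\end{proof}

For given degrees $m_{1,n},m_{2,n}$, the estimator $(\hat\phi_{I,n},\hat\phi_{G,n})$ is any maximizer of
$$\prod_{i=1}^np_{g_I,g_G}(Y_i)\qquad\text{over }(g_I,g_G)\in\mathcal{G}_{m_{1,n}}\times\mathcal{G}_{m_{2,n}}.$$
A maximizer exists because a polynomial attains its maximum on a product of spheres. The criterion of \citet{KVK} is the logarithm of this product with the factors $\kappa(W_i,C_i)\phi_W(W_i)p_C(C_i)$ removed. These factors are almost surely positive and free of the parameters, so the estimator is the same. We write $\hat p_n:=p_{\hat\phi_{I,n},\hat\phi_{G,n}}$.

\section{Theory}
\label{sec:theory}
For a $\mu$-density $q$ and $\alpha\in(0,1/2)$ define
$$C_\alpha(p_0,q):=\left(\IE\left[\left(\frac{p_0(Y)}{q(Y)}\right)^{\frac{\alpha}{1-\alpha}}\right]\right)^{1-\alpha}.$$
Expectations always refer to $p_0$. Should an event fail to be measurable, $\IP$ denotes its outer probability.

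\begin{theorem}
\label{thm:main}
Assume (M). Let $\beta>0$ and $\gamma\in(0,1/2)$ satisfy $\beta\leq1-2\gamma$, and let $m_{1,n},m_{2,n}=O(n^\beta)$ and $\epsilon_n=n^{-\gamma}$. Let $\phi_{I,n}\in\mathcal{G}_{m_{1,n}}$ and $\phi_{G,n}\in\mathcal{G}_{m_{2,n}}$ be deterministic sequences with
$$\Delta_n:=\max\big(\rho_H(\phi_I,\phi_{I,n}),\rho_H(\phi_G,\phi_{G,n})\big)\to0.$$
Put $p_n:=p_{\phi_{I,n},\phi_{G,n}}$ and assume that, for some $\alpha\in(0,1/2)$ and some $N_0$,
\begin{equation}
\label{eq:tail}
\bar C:=\sup_{n\geq N_0}C_\alpha(p_0,p_n)<\infty.
\end{equation}
Then
\begin{equation}
\label{eq:rate}
\rho_H(p_0,\hat p_n)=O_P\big(\max(\epsilon_n,\Delta_n^\alpha)\big)=o_P(1).
\end{equation}
More precisely, for all $n\geq N_0$ and $\delta>0$,
\begin{equation}
\label{eq:finite}
\IP\big(\rho_H(p_0,\hat p_n)\geq\delta\big)\leq9\cdot701^{m_{1,n}+m_{2,n}+3}e^{-n\delta^2/8}+\exp\left(2\bar Cn\Delta_n^{2\alpha}-\frac{\alpha n\delta^2}{4}\right).
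\end{equation}
\end{theorem}

We compare this statement with the original one before proving it in Section \ref{subsec:proof}.

\subsection{Discussion of Theorem \ref{thm:main}}
\begin{remark}
Theorem 4.1 of \citet{KVK} is the special case of \eqref{eq:rate} in which $m_{1,n}=m_{2,n}=n^\beta$ (up to rounding) and $\phi_{I,n},\phi_{G,n}$ are the approximations in \eqref{eq:approx}. Condition \eqref{eq:tail} is their tail condition, since $p_C$ cancels in the ratio $p_0/p_n$. Their smoothness assumptions on $\phi_I$ and $\phi_G$ are not needed here.
\end{remark}

\begin{remark}
\label{rem:boundary}
In the arXiv version of \citet{KVK}, the entropy condition is verified by bounding
$$2n^{-\frac12+\gamma+\frac\beta2}\sqrt{\log\left(2^8c_1\pi\sqrt{15}\,n^{\frac32\beta+2\gamma}\right)}$$
by a constant, where $c_1$ is fixed. This is possible for $\beta<1-2\gamma$. For $\beta=1-2\gamma$, however, the expression grows like $\sqrt{\log n}$. The boundary is of interest because it contains the choice $\beta=1/5$, $\gamma=2/5$ which is singled out in their Remark 4.2. By Theorem \ref{thm:main}, their statement is correct there as well.
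\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}
We use two lemmas, both proved in Section \ref{subsec:lemma_proofs}. The first one moves a supremum out of an expectation.

\begin{lemma}
\label{lem:fekete}
Let $Q$ be a polynomial of degree at most $N$ in $d$ variables with random real coefficients. For every non-empty deterministic set $A\subseteq\IR^d$,
$$\IE\sup_{a\in A}|Q(a)|^{1/2}\leq\binom{N+d}{d}\sup_{a\in A}\IE|Q(a)|^{1/2}.$$
\end{lemma}

The second one concerns a single density $q$. Define its likelihood ratio $\Lambda(q)$ and the coefficients $Q_j(q)$ by
$$\Lambda(q):=\prod_{i=1}^n\frac{q(Y_i)}{p_0(Y_i)},\qquad\prod_{i=1}^n\left(1+z\left(\frac{q(Y_i)}{p_0(Y_i)}-1\right)\right)=\sum_{j\geq0}Q_j(q)z^j.$$
The sum is finite, and $z=1$ gives $\Lambda(q)=\sum_jQ_j(q)$.

\begin{lemma}
\label{lem:moments}
Let $q$ be a density with $\rho_H(p_0,q)=\delta$. Then
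\begin{enumerate}
\item[(i)] $\IE\Lambda(q)^{1/2}\leq e^{-n\delta^2/2}$,
\item[(ii)] $\IE|Q_j(q)|\leq2^{-j}e^{12n\delta^2}$ for all $j\geq0$,
\item[(iii)] $\IE\Lambda(q)^{-\alpha}\leq\exp\big(nC_\alpha(p_0,q)\delta^{2\alpha}\big)$ if $\alpha\in(0,1/2)$ and $C_\alpha(p_0,q)<\infty$.
\end{enumerate}
\end{lemma}

The task is to show that $\Lambda$ is uniformly small on the part of the sieve which is far from $p_0$. Below the boundary this is now immediate.

\begin{remark}
\label{rem:interior}
By Lemma \ref{lem:model}(i), $\Lambda$ is a polynomial of degree at most $6n$ in the $d=m_{1,n}+m_{2,n}+2$ sieve parameters. Let $A$ be the set of parameters whose density has distance at least $\delta$ from $p_0$. Markov's inequality, Lemma \ref{lem:fekete} and Lemma \ref{lem:moments}(i) give
$$\IP\Big(\sup_A\Lambda\geq e^{-n\delta^2/4}\Big)\leq e^{n\delta^2/8}\binom{6n+d}{d}e^{-n\delta^2/2}\leq(6n+1)^de^{-3n\delta^2/8}.$$
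If $\beta<1-2\gamma$, then $d\log(6n+1)=o(n\epsilon_n^2)$, and this line can replace Lemma \ref{lem:uniform} in the proof of \eqref{eq:rate}.
\end{remark}

To include the boundary we have to remove $n$ from the base of $(6n+1)^d$. This is possible because, at distance $\delta$ from $p_0$, only the coefficients $Q_j$ with $j$ up to a multiple of $n\delta^2$ matter.

\begin{lemma}
\label{lem:uniform}
Let $\{p^\theta:\theta\in\Theta\}$, $\Theta\subseteq\IR^d$, be a family of densities such that $p^\theta(y)$ is a polynomial in $\theta$ of degree at most $k$, with coefficients measurable in $y$. Put $B:=(100k+101)^{d+1}$. Then, for every $\delta>0$,
$$\IP\Big(\Lambda(p^\theta)\geq e^{-n\delta^2/4}\text{ for some }\theta\in\Theta\text{ with }\rho_H(p_0,p^\theta)\geq\delta\Big)\leq9Be^{-n\delta^2/8}.$$
\end{lemma}
\begin{proof}
Write $s=n\delta^2$. We first pass to densities at distance exactly $\delta$. For $a=(\theta,\tau)$ put $q_a:=(1-\tau)p_0+\tau p^\theta$, and let
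$$A:=\{a\in\Theta\times[0,1]:\ \rho_H(p_0,q_a)=\delta\}.$$
By dominated convergence, $\rho_H(p_0,q_a)$ is continuous in $\tau$. So if $\rho_H(p_0,p^\theta)\geq\delta$, then $a=(\theta,\tau)\in A$ for some $\tau\in(0,1]$. If also $\Lambda(p^\theta)\geq e^{-s/4}$, the inequality $1-\tau+\tau x\geq x^\tau$ for $x\geq0$ gives $\Lambda(q_a)\geq\Lambda(p^\theta)^\tau\geq e^{-s/4}$. We may thus assume $A\neq\emptyset$, and by Markov's inequality it suffices to prove
\begin{equation}
\label{eq:goal}
\IE\sup_{a\in A}\Lambda(q_a)^{1/2}\leq9Be^{-s/4}.
\end{equation}

From now on we regard $\Lambda$ and $Q_j$ as functions of $a$, evaluated at $q_a$. Each $q_a(Y_i)/p_0(Y_i)-1$ is a polynomial of degree at most $k+1$ in the $d+1$ coordinates of $a$. Hence $Q_j$ has degree at most $(k+1)j$. The corresponding constant in Lemma \ref{lem:fekete} is increasing in $j$, and with $\eta=1/(100(k+1))$ the binomial theorem shows that it satisfies
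\begin{equation}
\label{eq:dimension}
D_j:=\binom{(k+1)j+d+1}{d+1}\leq\frac{(1+\eta)^{(k+1)j+d+1}}{\eta^{d+1}}\leq Be^{j/100}.
\end{equation}

Let $J=\lfloor25s\rfloor$ and $P=\sum_{j\leq J}Q_j$. Since the square root is subadditive, $\Lambda^{1/2}$ and $|P|^{1/2}$ differ on $A$ by at most $\sum_{j>J}|Q_j|^{1/2}$. We use this fact twice: once before and once after applying Lemma \ref{lem:fekete} to $P$ and to each $Q_j$ with $j>J$. This gives
\begin{align*}
\IE\sup_A\Lambda^{1/2}&\leq D_J\sup_A\IE|P|^{1/2}+\sum_{j>J}D_j\sup_A\IE|Q_j|^{1/2}\\
&\leq D_J\sup_A\IE\Lambda^{1/2}+2\sum_{j>J}D_j\sup_A\IE|Q_j|^{1/2}\\
&\leq Be^{s/4}e^{-s/2}+2Be^{6s}\sum_{j>J}e^{j/100}2^{-j/2}.
\end{align*}
The last line follows from \eqref{eq:dimension}, Lemma \ref{lem:moments}(i) and (ii), and Jensen's inequality. As $e^{1/100}2^{-1/2}<e^{-1/3}$ and $(1-e^{-1/3})^{-1}<4$, the last sum is at most $4e^{-25s/3}$. The total is therefore at most $Be^{-s/4}+8Be^{-7s/3}$, which proves \eqref{eq:goal}.
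\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n\geq N_0$. By the definition of the estimator, $\Lambda(\hat p_n)\geq\Lambda(p_n)$. Hence
$$\IP\big(\rho_H(p_0,\hat p_n)\geq\delta\big)\leq\IP\big(\rho_H(p_0,\hat p_n)\geq\delta,\ \Lambda(\hat p_n)\geq e^{-n\delta^2/4}\big)+\IP\big(\Lambda(p_n)<e^{-n\delta^2/4}\big).$$
By Lemma \ref{lem:model}(i), we may apply Lemma \ref{lem:uniform} to the first probability with $k=6$ and $d=m_{1,n}+m_{2,n}+2$. This gives the first term of \eqref{eq:finite}. The second probability is at most $e^{-\alpha n\delta^2/4}\IE\Lambda(p_n)^{-\alpha}$ by Markov's inequality. Lemma \ref{lem:model}(ii) gives $\rho_H(p_0,p_n)^{2\alpha}\leq(3\Delta_n^2)^\alpha\leq2\Delta_n^{2\alpha}$, so Lemma \ref{lem:moments}(iii) and \eqref{eq:tail} yield the second term of \eqref{eq:finite}.

Since $\beta\leq1-2\gamma$, there is a constant $c$ with $m_{1,n}+m_{2,n}+3\leq cn\epsilon_n^2$ for all $n$. Fix $M>0$ with $M^2\geq16\max(c\log701,\bar C/\alpha)$ and take $\delta=M\max(\epsilon_n,\Delta_n^\alpha)$. The right hand side of \eqref{eq:finite} is then at most
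$$9e^{-n\delta^2/16}+e^{-\alpha n\delta^2/8}.$$
This tends to zero because $n\delta^2\geq M^2n^{1-2\gamma}\to\infty$. As $\epsilon_n$ and $\Delta_n$ tend to zero, \eqref{eq:rate} follows.
\end{proof}

\section{Conclusion and Related Questions}
\label{sec:conclusion}
We have derived the convergence rate of the Laguerre sieve estimator from the polynomial form of its likelihood. The Laguerre polynomials played almost no role. Lemma \ref{lem:uniform} holds for any true density and any family which is polynomial of degree $k$ in $d$ parameters, and it requires neither identifiability nor bounded likelihood ratios. It therefore applies as well to other orthonormal bases, or to transmission chains of a fixed greater length, which only raise the degree.

We have not tried to optimize the constants. The tail condition \eqref{eq:tail} remains an assumption, and it is used only to bound the likelihood of the single density $p_n$ from below. Finally, the rate concerns the law of the observations. Rates for $\phi_I$ and $\phi_G$ themselves would need a quantitative de-convolution inequality in addition.

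\section{Appendix}
\subsection{Proofs of Section \ref{subsec:proof}}
\label{subsec:lemma_proofs}

\begin{proof}[Proof of Lemma \ref{lem:fekete}]
By continuity, the supremum of $|Q|$ over $A$ equals its supremum over a countable dense subset. It is thus measurable, and by monotone convergence we may assume that $A$ is finite.

The polynomials of degree at most $N$, restricted to $A$, form a space of dimension $D\leq\binom{N+d}{d}$. Collect a basis in a map $\pi:A\to\IR^D$. By linear independence, the vectors $\pi(a)$ span $\IR^D$. Choose $a_1,\dots,a_D\in A$ which maximize $|\det(\pi(a_1),\dots,\pi(a_D))|$. The maximum is positive, and Cramer's rule gives, for every $a\in A$,
$$\pi(a)=\sum_{l=1}^Dc_l(a)\pi(a_l)\qquad\text{with }|c_l(a)|\leq1.$$
Hence $Q(a)=\sum_lc_l(a)Q(a_l)$, and so $\sup_A|Q|^{1/2}\leq\sum_l|Q(a_l)|^{1/2}$. The points $a_l$ are not random, so taking expectations finishes the proof.
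\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Put $V:=\sqrt{q(Y)/p_0(Y)}-1$. Then
$$\IE V=-\frac{\delta^2}{2}\qquad\text{and}\qquad\IE V^2=\int_{\{p_0>0\}}(\sqrt q-\sqrt{p_0})^2\,d\mu\leq\delta^2.$$

(i) By independence, $\IE\Lambda(q)^{1/2}=(1-\delta^2/2)^n\leq e^{-n\delta^2/2}$.

(ii) Let $U:=q(Y)/p_0(Y)-1=2V+V^2$. For complex $z$ we have $1+zU=(1+zV)^2+z(1-z)V^2$. If $|z|=2$, it follows that
$$\IE|1+zU|\leq\IE|1+zV|^2+6\,\IE V^2=1+2\operatorname{Re}(z)\,\IE V+10\,\IE V^2\leq1+12\delta^2.$$
By Cauchy's formula, $2^j|Q_j(q)|$ is at most the average of $\prod_{i=1}^n|1+zU_i|$ over the circle $|z|=2$, where $U_i:=q(Y_i)/p_0(Y_i)-1$. Independence now gives $2^j\IE|Q_j(q)|\leq(1+12\delta^2)^n\leq e^{12n\delta^2}$.

(iii) Let $R:=p_0(Y)/q(Y)$, which is almost surely finite because $C_\alpha(p_0,q)<\infty$. We have $1\leq R^{-1/2}+|V|$, and hence $1\leq R^{-\alpha}+|V|^{2\alpha}$ since $2\alpha\leq1$. Multiplying by $R^\alpha$ and applying H\"older's inequality, we get
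$$\IE R^\alpha\leq1+\IE\big(R^\alpha|V|^{2\alpha}\big)\leq1+C_\alpha(p_0,q)\big(\IE V^2\big)^\alpha\leq\exp\big(C_\alpha(p_0,q)\delta^{2\alpha}\big).$$
The claim follows from $\IE\Lambda(q)^{-\alpha}=(\IE R^\alpha)^n$.
\end{proof}

\end{document}
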